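\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NC}{\mathrm{N}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\SP}[1]{\ensuremath{(\mathcal{SP}_{#1})}}
\newcommand{\VI}[1]{\ensuremath{(\mathcal{VI}_{#1})}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}
\title{Implicit sweeping processes without convexity:\\ generic well-posedness and existence for weakly closed sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study the implicit sweeping process $-\dot u\in \NC_{C(t)+f(t)}(A\dot u+Bu)$ of Adly and Haddad in a separable Hilbert space, without convexity, prox-regularity or compactness of the moving set. We work with slow solutions, whose velocity minimizes the viscous dissipation; for convex sets every solution is slow. For arbitrary closed sets depending measurably on time, we prove that the problem is well posed for a dense $G_\delta$ set of loads $f$. It is well posed for all bounded loads if and only if almost all the sets are convex. For weakly closed sets with an absolutely continuous parametrization, the catching-up algorithm yields a slow solution for every initial point and every absolutely continuous load, provided $\langle Bx,x\rangle>0$ whenever $Bx\neq0$. This condition on $B$ is necessary, weak closedness cannot be dropped, and the parametrization cannot be replaced by Lipschitz continuity in the Hausdorff distance. We apply the results to a quasistatic contact problem with switching friction.
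\end{abstract}

\noindent{\bf Keywords} Implicit sweeping process, nonconvex sets, metric projection, generic well-posedness, catching-up algorithm, frictional contact.\\
\noindent{\bf AMS subject classifications} 34G25, 34A60, 49J40, 49J52, 41A65, 74M10.

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
Moreau's sweeping process \cite{M} describes a point of a Hilbert space $H$ which is dragged by a moving closed convex set according to the law $-\dot u(t)\in\NC_{C(t)}(u(t))$. It originates in quasistatic elastoplasticity. Motivated by the frictional contact of viscoelastic bodies, Adly and Haddad \cite{AH} studied an implicit variant, in which the constraint involves the velocity. We write it with a load $f$ that translates the moving set:
\begin{equation}\label{P}
\left\{\begin{array}{l}
-\dot u(t)\in\NC_{C(t)+f(t)}\big(A\dot u(t)+Bu(t)\big)\quad\text{a.e. }t\in[0,T],\\[1mm]
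u(0)=u_0\in H.
\end{array}\right.
\end{equation}
The main theorem of \cite{AH} gives a unique Lipschitz solution for $f=0$ under the following conditions: $A$ is symmetric and coercive, $B$ is symmetric and nonnegative, the sets $C(t)$ are closed, convex and absolutely continuous in the Hausdorff distance, and $Bu_0\in C(0)$.

The convex theory has since been developed considerably. Jourani and Vilches \cite{JV} showed that the problem is equivalent to a differential equation, and so obtained well-posedness under much weaker hypotheses. Nonlinear operators, memory terms and state-dependent sets are treated in \cite{AHL,AS,MSZ}, and optimal control in \cite{DMN}. The nonconvex results that we know of concern prox-regular sets. Bounkhel \cite{Bo} considers $A=I$ and $B=0$ under a compactness condition, and Nacry and Sofonea \cite{NS} treat history-dependent problems under quantitative restrictions on the data. Near a prox-regular set the metric projection is single-valued and Lipschitz. For a general closed set it may be discontinuous, multivalued or empty.

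In this paper we consider general closed sets, and $\NC$ is the proximal normal cone. This is the smallest of the usual cones, so our solutions are also solutions for the limiting and Clarke cones. Uniqueness now requires a selection rule. Indeed, if $H=\R$ and $C(t)=\{-1,1\}$, every measurable choice of sign in $A\dot u+Bu=f\pm1$ solves (\ref{P}). Borrowing a term from \cite{AC}, we call $u\in W^{1,1}(0,T;H)$ a \emph{slow solution} if $u(0)=u_0$ and
\begin{equation}\label{slow}
\dot u(t)\in\argmin\big\{\langle Az,z\rangle:\ Az+Bu(t)\in C(t)+f(t)\big\}\quad\text{a.e. }t\in[0,T].
\end{equation}
Slow solutions solve (\ref{P}), and for convex sets there are no others. Our basic assumptions are the following.

\medskip\noindent
\SP1 $A,B:H\to H$ are linear and bounded, $A$ is symmetric, and there is $\beta>0$ such that $\langle Ax,x\rangle\ge\beta\|x\|^2$ for all $x\in H$.

\medskip\noindent
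\SP2 The sets $C(t)$ are nonempty and closed, and the distance $t\mapsto d_{C(t)}(x)$ is Lebesgue integrable for every $x\in H$.

\medskip\noindent
Under these assumptions alone, Theorem \ref{th1} shows that (\ref{P}) has a unique and stable slow solution for a generic load. It also shows that there are no exceptional loads exactly when almost all the sets are convex. In particular it contains the theorem of \cite{AH}. To obtain existence without discarding any absolutely continuous load, we use three further assumptions.

\medskip\noindent
\SP3 $\langle Bx,x\rangle>0$ whenever $Bx\ne0$.

\medskip\noindent
\SP4 If $s_n\to t$, $w_n\in C(s_n)$ and $w_n\rightharpoonup w$ weakly, then $w\in C(t)$.

\medskip\noindent
\SP5 $C(t)=\Phi(t,\Lambda)$, where $\Lambda$ is a metric space and $\Phi:[0,T]\times\Lambda\to H$ is continuous and proper (preimages of compact sets are compact). Moreover,
$$\Phi(t,\lambda)=\Phi(0,\lambda)+\int_0^tg(s,\lambda)\,ds,$$
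where $g$ is measurable in $s$ and continuous in $\lambda$, and $\sup_{\lambda\in\Lambda_0}\|g(\cdot,\lambda)\|$ is integrable for every compact set $\Lambda_0\subset\Lambda$.

\medskip\noindent
Every symmetric nonnegative $B$ satisfies \SP3. Assumptions \SP2, \SP4 and \SP5 hold for
\begin{equation}\label{union}
C(t)=\bigcup_{j=1}^m\big(c_j(t)+L_j(t)K_j\big),
\end{equation}
where the $K_j$ are nonempty weakly closed sets, $c_j\in W^{1,1}(0,T;H)$, and $L_j\in W^{1,1}(0,T;\mathcal L(H))$ is invertible at each time. One takes for $\Lambda$ the disjoint union of the $K_j$. In finite dimension the $K_j$ are arbitrary nonempty closed sets. Theorem \ref{th2} gives a slow solution for every $u_0$ and every $f\in W^{1,1}(0,T;H)$ under \SP1--\SP5. We then show that none of \SP3, \SP4, \SP5 can be omitted.

The proofs draw on several known ideas. The first uses Stechkin's device \cite{S} of moving a point slightly towards one of its nearest points, here along a whole trajectory. It is followed by a category argument in the spirit of Lasota and Yorke \cite{LY}, in which only the load is perturbed. The second adapts the energy argument of Bressan, Cellina and Colombo \cite{BCC} for cyclically monotone inclusions in $\R^n$. Related arguments in Hilbert spaces, such as that of Rossi and Savar\'e \cite{RS}, rely on compactness assumptions. We avoid these through an estimate for the projection onto a weakly closed set (Lemma \ref{lemweak}), which allows us to use the classical method of measures of noncompactness \cite{D}.

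Section 2 fixes the notation and collects the lemmas on projections. Section 3 contains the two theorems and the counterexamples. Section 4 treats a contact problem.

\section{Notation and preliminaries}
Throughout, $H$ is a real separable Hilbert space, and measurability in time refers to the Lebesgue $\sigma$-algebra $\Sigma$. We abbreviate $L^p(0,T;H)$ and $W^{1,p}(0,T;H)$ to $L^p$ and $W^{1,p}$, and we norm $W^{1,1}$ by $\|v(0)\|+\|\dot v\|_{L^1}$. The Hausdorff distance is denoted by $d_H$. For a nonempty closed set $K\subset H$, we put
$$d_K(y)=\inf_{w\in K}\|w-y\|,\qquad \PP_K(y)=\{w\in K:\|w-y\|=d_K(y)\}.$$
We write $\xi\in\NC_K(w)$ if $w\in K$ and, for some $c\ge0$, $\langle\xi,w'-w\rangle\le c\|w'-w\|^2$ for all $w'\in K$. When $K$ is convex, one can take $c=0$.

Let $S=A^{1/2}$ and set
$$\hat u=Su,\qquad\hat B=S^{-1}BS^{-1},\qquad\hat C(t)=S^{-1}C(t),\qquad\hat f=S^{-1}f.$$
Then $A\dot u+Bu=S(\dot{\hat u}+\hat B\hat u)$, $\langle Az,z\rangle=\|Sz\|^2$ and $\NC_{S^{-1}K}(S^{-1}w)=S\,\NC_K(w)$. This substitution preserves solutions, slow solutions and each of \SP1--\SP5. Hence \emph{we take $A=I$ in this section and in the proofs of Section 3}. Condition (\ref{slow}) becomes
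$$\dot u(t)\in Z\big(t,Bu(t)-f(t)\big),\qquad\text{where }Z(t,y):=\PP_{C(t)}(y)-y.$$
For $w=y+z$ we have the identity
\begin{equation}\label{id}
\|w'-y\|^2-\|z\|^2=\|w'-w\|^2+2\langle z,w'-w\rangle .
\end{equation}
It shows that $y+z\in\PP_K(y)$ implies $-z\in\NC_K(y+z)$, and that the converse holds for convex $K$. So slow solutions solve (\ref{P}), and the two notions agree for convex sets. A slow solution satisfies $\|\dot u(t)\|=d_{C(t)}(Bu(t)-f(t))$. It is therefore Lipschitz whenever $f$ and $d_{C(\cdot)}(0)$ are essentially bounded.

To measure the error of an approximate solution, we set
$$\rho_K(y,z)=2d_K(y+z)+\|z\|-d_K(y).$$
This function is $3$-Lipschitz in each variable and satisfies
\begin{equation}\label{rho}
d_K(y+z)\le\rho_K(y,z),\qquad \|z\|+d_K(y+z)\le d_K(y)+\rho_K(y,z).
\end{equation}
It vanishes if and only if $y+z\in\PP_K(y)$. For $f\in L^1$, the slow solutions are thus the zeros of the continuous nonnegative functional
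$$\Res_f(v)=\|v(0)-u_0\|+\int_0^T\rho_{C(t)}\big(Bv(t)-f(t),\dot v(t)\big)\,dt,\qquad v\in W^{1,1}.$$
Moreover,
\begin{equation}\label{Rlip}
|\Res_f(v)-\Res_{f'}(v)|\le3\|f-f'\|_{L^1}.
\end{equation}
We say that (\ref{P}) is \emph{well posed} if it has a slow solution $u$ and if $v_n\to u$ in $W^{1,1}$ whenever $\Res_f(v_n)\to0$. The slow solution is then unique. By (\ref{Rlip}), it is also the limit of any sequence of slow solutions whose data tend to $(u_0,f)$ in $H\times L^1$.

We shall use the following classical facts.

\begin{lemma}\label{lemcl}
Let $K\subset H$ be nonempty and closed.
\begin{enumerate}
\item[{\rm(i)}] {\rm(Stechkin \cite{S})} The set of $x$ with $\PP_K(x)\neq\emptyset$ is dense in $H$.
\item[{\rm(ii)}] {\rm(Efimov and Stechkin \cite{ES})} Suppose that, for every $y\in H$, every sequence $w_n\in K$ with $\|w_n-y\|\to d_K(y)$ converges. Then $K$ is convex.
\item[{\rm(iii)}] {\rm\cite[Chapter III]{CV}} Let $Y$ be a Polish space and $G\in\Sigma\otimes\mathcal B(Y)$. The projection $E$ of $G$ on $[0,T]$ is measurable, and $G$ contains the graph of a measurable map $E\to Y$.
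\item[{\rm(iv)}] {\rm\cite[Chapter III]{CV}} Under \SP2, the function $(t,x)\mapsto d_{C(t)}(x)$ is jointly measurable, and there are measurable maps $\gamma_j$ such that $C(t)$ is the closure of $\{\gamma_j(t):j\ge1\}$ for every $t$.
\end{enumerate}
\end{lemma}

For $0<\theta\le1$, we call a pair $(y,z)$ \emph{$\theta$-exposed for $K$} if $w=y+z$ belongs to $K$ and
$$\|w'-y\|^2\ge\|z\|^2+\theta\|w'-w\|^2\quad\text{for all }w'\in K.$$
By (\ref{id}), this holds with $\theta=1$ if $K$ is convex and $y+z\in\PP_K(y)$.

\begin{lemma}\label{lemexp}
Let $K\subset H$ be nonempty and closed, and let $0<\theta\le1$.
\begin{enumerate}
\item[{\rm(i)}] If $w\in\PP_K(x)$ and $y=x+\theta(w-x)$, then $(y,w-y)$ is $\theta$-exposed.
\item[{\rm(ii)}] If $(y,z)$ is $\theta$-exposed, $y',z'\in H$ and $\rho=\rho_K(y',z')$, then
$$\|z'-z\|\le\frac4\theta\|y'-y\|+\rho+\min\Big\{2\|z\|,\ \theta^{-1/2}\big(\rho+\sqrt{2\rho\|z\|}\big)\Big\}.$$
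\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $w'\in K$ we have $2\langle w-x,w'-w\rangle\ge-\|w'-w\|^2$. Insert this in (\ref{id}) with $z=(1-\theta)(w-x)$.

(ii) Put $w=y+z$ and $\delta=\|y'-y\|$. By (\ref{rho}), $\|z'\|\le\|z\|+\delta+\rho$, which gives the bound with $2\|z\|$. Now let $r>\rho$ and choose $w'\in K$ with $\|w'-y'-z'\|\le d_K(y'+z')+r-\rho$. By (\ref{rho}),
$$\|w'-y'-z'\|\le r,\qquad\|w'-y'\|\le d_K(y')+r\le\|w-y'\|+r.$$
Let $D=\|w'-w\|$. Since $\|w-y'\|\le\|z\|+\delta$, we obtain
\begin{align*}
\theta D^2-2\delta D&\le\|w'-y\|^2-\|w-y\|^2-2\langle y'-y,w'-w\rangle\\
&=\|w'-y'\|^2-\|w-y'\|^2\le2r\|z\|+(\delta+r)^2.
\end{align*}
Hence $D\le2\delta/\theta+\theta^{-1/2}(\delta+r+\sqrt{2r\|z\|})$. It remains to use $\|z'-z\|\le r+D+\delta$ and to let $r\downarrow\rho$.
\end{proof}

The last lemma says that the map $y\mapsto Z(t,y)$, although discontinuous, does not increase the gap between weak and strong convergence.

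\begin{lemma}\label{lemweak}
Assume \SP2, \SP4 and \SP5. Then $Z$ has nonempty values. If $s_n\to t$, $y_n\rightharpoonup y$, $z_n\in Z(s_n,y_n)$ and $z_n\rightharpoonup z$, then
\begin{equation}\label{gap}
\limsup_n\|z_n-z\|\le\limsup_n\|y_n-y\|.
\end{equation}
If moreover $y_n\to y$ strongly, then $z_n\to z$ strongly and $z\in Z(t,y)$.
\end{lemma}

\begin{proof}
Nearest points exist because $C(t)$ is weakly sequentially closed. Every $w\in C(t)$ has the form $\Phi(t,\lambda)$, so it is the limit of the points $\Phi(s_n,\lambda)\in C(s_n)$. Therefore
\begin{equation}\label{comp}
\|z_n\|^2\le\|w-y_n\|^2+o(1)\quad\text{for every }w\in C(t).
\end{equation}
By \SP4 we may take $w=y+z$. Expanding both sides and using the weak convergences, we get
$$\|z\|^2+\|z_n-z\|^2\le\|z\|^2+\|y_n-y\|^2+o(1),$$
which proves (\ref{gap}). If $y_n\to y$, then $z_n\to z$, and (\ref{comp}) gives $\|z\|\le d_{C(t)}(y)$.
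\end{proof}

\section{Main results}
We begin with arbitrary closed sets.

\begin{theorem}\label{th1}
Assume \SP1 and \SP2, and let $u_0\in H$.
\begin{enumerate}
\item[{\rm(i)}] Let $X$ be the space $\mathcal C([0,T];H)$ of continuous loads, or $L^p$ with $1\le p\le\infty$. The loads $f\in X$ for which {\rm(\ref{P})} is well posed form a dense $G_\delta$ subset of $X$.
\item[{\rm(ii)}] Problem {\rm(\ref{P})} is well posed for every $f\in L^\infty$ if and only if $C(t)$ is convex for a.e.\ $t$. In that case it is well posed for every $f\in L^1$, and the slow solution is the only solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1--3 prove (i), and Steps 4 and 5 prove (ii).

\medskip\noindent\textbf{Step 1.} A criterion for well-posedness.
Let $f\in L^1$ and $u\in W^{1,1}$ with $u(0)=u_0$. Suppose that $(Bu(t)-f(t),\dot u(t))$ is $\theta(t)$-exposed for $C(t)$ for a.e.\ $t$, where $1/\theta$ is integrable. We claim that (\ref{P}) is well posed.

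Clearly $u$ is a slow solution. Let $\Res_f(v_n)\to0$, and put
$$\rho_n(t)=\rho_{C(t)}\big(Bv_n(t)-f(t),\dot v_n(t)\big),\qquad
h_n=\min\Big\{2\|\dot u\|,\ \theta^{-1/2}\big(\rho_n+\sqrt{2\rho_n\|\dot u\|}\big)\Big\}.$$
The functions $h_n$ tend to $0$ in measure and are dominated by $2\|\dot u\|$, so $\int_0^Th_n\to0$. By Lemma \ref{lemexp}(ii), the function $e_n(t)=\|v_n(0)-u_0\|+\int_0^t\|\dot v_n-\dot u\|$ satisfies
$$e_n(t)\le\Res_f(v_n)+\int_0^Th_n(s)\,ds+\int_0^t\frac{4\|B\|}{\theta(s)}\,e_n(s)\,ds.$$
Gronwall's inequality gives $e_n(T)\to0$, as claimed.

\medskip\noindent\textbf{Step 2.} Construction of a nearby well-posed problem.
Let $f\in L^1$ and $0<\varepsilon<1$. We construct a load $\tilde f$ with $\|\tilde f-f\|_{L^\infty}\le3\varepsilon$ for which (\ref{P}) is well posed.

Let $\mu=T/n$ and $v=u_0$ on $[-\mu,0]$. Suppose that $v$ has been defined up to time $i\mu<T$. By Lemma \ref{lemcl}(i), (iii) and (iv), there are measurable maps $x,w$ on $]i\mu,(i+1)\mu]$ such that
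$$\|x(t)-Bv(t-\mu)+f(t)\|\le\varepsilon,\qquad w(t)\in\PP_{C(t)}(x(t)).$$
On this interval we define $\theta$ and $y$, and extend $v$ continuously, by
$$\theta=\frac{\varepsilon}{1+\|w-x\|},\qquad y=x+\theta(w-x),\qquad\dot v=w-y.$$
With $k=d_{C(\cdot)}(0)+\|f\|+1$, we have
$$\|\dot v(t)\|\le\|w(t)-x(t)\|\le k(t)+\|B\|\,\|v(t-\mu)\|.$$
So $\dot v$ and $1/\theta$ are integrable, and the construction reaches $T$. Gronwall's inequality gives $\|v(t)\|\le(\|u_0\|+\int_0^Tk)e^{\|B\|T}$. Hence $\|\dot v\|$ has an integrable majorant independent of $n$, and we can fix $n$ so large that $\|B\|\,\|v(t)-v(t-\mu)\|\le\varepsilon$ on $[0,T]$.

Put $\tilde f=Bv-y$. Since $\|y-x\|\le\varepsilon$, we have $\|\tilde f-f\|_{L^\infty}\le3\varepsilon$. By Lemma \ref{lemexp}(i), the pair $(Bv-\tilde f,\dot v)=(y,w-y)$ is $\theta(t)$-exposed for a.e.\ $t$. Step 1 applies.

\medskip\noindent\textbf{Step 3.} The category argument.
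By Step 2 and (\ref{Rlip}), $\inf\Res_f=0$ for every $f\in L^1$. Set
$$\omega(f)=\inf_{\eta>0}\ \diam\{v\in W^{1,1}:\Res_f(v)\le\eta\}.$$
These sublevel sets are nonempty and closed. By Cantor's intersection theorem, (\ref{P}) is well posed if and only if $\omega(f)=0$; this is the criterion of Furi and Vignoli \cite{FV}. If $3\|f'-f\|_{L^1}\le\eta/2$, then $\{\Res_{f'}\le\eta/2\}\subset\{\Res_f\le\eta\}$. So $U_m=\{f:\omega(f)<1/m\}$ is open in $L^1$, and $U_m\cap X$ is open in $X$.

For $X=L^p$, Step 2 shows that $U_m\cap X$ is dense. Now let $f$ be continuous, and let $\tilde f\in U_m$ be given by Step 2. Mollifying $\tilde f-f$, extended by zero, we obtain continuous functions $\varphi_l$ with $\|\varphi_l\|_{L^\infty}\le3\varepsilon$ and $f+\varphi_l\to\tilde f$ in $L^1$. For large $l$ we have $f+\varphi_l\in U_m$. Thus $U_m\cap X$ is dense in every case, and Baire's theorem gives (i).

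\medskip\noindent\textbf{Step 4.} The convex case.
Here we follow \cite{JV}. If $C(t)$ is convex, $Z(t,\cdot)$ is single-valued and nonexpansive. It is measurable in $t$, and $\|Z(t,0)\|=d_{C(t)}(0)$ is integrable. For $f\in L^1$, the differential equation $\dot u=Z(t,Bu-f(t))$ with $u(0)=u_0$ therefore has a solution. Step 1 applies with $\theta=1$, and every solution of (\ref{P}) is slow by (\ref{id}).

\medskip\noindent\textbf{Step 5.} Necessity of convexity.
Suppose that the times at which $C(t)$ is not convex do not form a null set. Put
$$M_n(t,y)=\{z\in C(t)-y:\ \|z\|<d_{C(t)}(y)+1/n\},\qquad\Delta(t,y)=\inf_n\diam M_n(t,y).$$
The diameter can be computed from those points $\gamma_j(t)-y$ of Lemma \ref{lemcl}(iv) which lie in $M_n(t,y)$. Hence $\Delta$ is jointly measurable. If $C(t)$ is not convex, Lemma \ref{lemcl}(ii) gives a point $y$ with $\Delta(t,y)>0$. By Lemma \ref{lemcl}(iii), after restriction to a smaller set, we find a set $E$ of positive measure, a number $\eta>0$ and $y\in L^\infty$ such that $\Delta(t,y(t))>\eta$ on $E$.

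Let $d(t)=d_{C(t)}(y(t))$. Choose measurable $z_n^\pm(t)\in M_n(t,y(t))$ on $[0,T]$, with $\|z_n^+-z_n^-\|>\eta$ on $E$. By the parallelogram law, the midpoints $\bar z_n=(z_n^++z_n^-)/2$ satisfy
$$\|\bar z_n\|^2\le(d+1/n)^2-\eta^2/4\quad\text{on }E.$$
They are dominated by $d+1$, so a subsequence converges weakly in $L^1$ to some $z$. By Mazur's lemma, there are finite convex combinations $\zeta_n$ of the $\bar z_l$, $l\ge n$, which tend to $z$ in $L^1$ and a.e. Consequently
\begin{equation}\label{short}
\|z\|^2\le d^2-\eta^2/4\quad\text{a.e. on }E.
\end{equation}

Each $\zeta_n$ is a finite convex combination of functions $z_l^\pm$ with $l\ge n$. Divide $[0,T]$ into equal intervals, split each of them in proportion to the coefficients, and use the corresponding $z_l^\pm$ on each piece. As the mesh tends to zero, the primitive of the resulting function tends uniformly to that of $\zeta_n$. This is clear for continuous functions and follows in general by density in $L^1$. We thus obtain measurable $\hat z_n(t)\in M_n(t,y(t))$ such that $v_n=u_0+\int_0^\cdot\hat z_n$ tends uniformly to $u=u_0+\int_0^\cdot z$.

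For the load $f=Bu-y\in L^\infty$, we have
$$\Res_f(v_n)\le T/n+3\|B\|\,\|v_n-u\|_{L^1}\to0.$$
If the problem were well posed, $u$ would be its slow solution, and so $\|z\|=d$ a.e. This contradicts (\ref{short}).
\end{proof}

We turn to existence for a prescribed load. We use the following nonconvex form of the catching-up algorithm of \cite{AH}. Let $t_i^n=iT/n$ and $u_0^n=u_0$, and choose, for $0\le i\le n$,
\begin{equation}\label{algo}
\begin{gathered}
z_i^n\in\argmin\big\{\langle Az,z\rangle:\ Az+Bu_i^n\in C(t_i^n)+f(t_i^n)\big\},\\
u_{i+1}^n=u_i^n+\tfrac Tn z_i^n.
\end{gathered}
\end{equation}
Let $u_n$ be the piecewise affine function on $[0,T]$ with $u_n(t_i^n)=u_i^n$.

\begin{theorem}\label{th2}
Assume \SP1--\SP5. For every $u_0\in H$ and every $f\in W^{1,1}$, problem {\rm(\ref{P})} has a Lipschitz slow solution. More precisely, for any choices in {\rm(\ref{algo})}, there are a slow solution $u$ and a subsequence such that $Bu_n\to Bu$ strongly in $W^{1,2}$. If $B$ is injective, then $u_n\to u$ strongly in $W^{1,2}$ along this subsequence.
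\end{theorem}

\begin{proof}
The sets $C(t)+f(t)$ satisfy the same assumptions as $C(t)$, so we take $f=0$. The proof has five steps.

\medskip\noindent\textbf{Step 1.} Bounds and weak convergence.
By Lemma \ref{lemweak} the algorithm is well defined. For a fixed $\lambda_*\in\Lambda$, we have
$$\|z_i^n\|\le\max_t\|\Phi(t,\lambda_*)\|+\|B\|\,\|u_i^n\|.$$
The discrete Gronwall inequality gives $\|z_i^n\|\le M$, with $M$ independent of $i$ and $n$. For $t\in[0,T]$, let $\delta_n(t)=t_i^n$ be the last grid point not exceeding $t$, and put $z_n(t)=z_i^n$ and $y_n(t)=Bu_i^n$. Then $\dot u_n=z_n$ a.e., and
$$z_n(t)\in Z\big(\delta_n(t),y_n(t)\big)\quad\text{for all }t\in[0,T].$$
Passing to a subsequence, we have $z_n\rightharpoonup\dot v$ in $L^2$, where $v$ is $M$-Lipschitz and $v(0)=u_0$. Put $y=Bv$. Then $u_n(t)\rightharpoonup v(t)$ and $y_n(t)\rightharpoonup y(t)$ for every $t$.

\medskip\noindent\textbf{Step 2.} Uniform convergence of $(u_n)$.
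Let $\alpha(t)=\limsup_n\|u_n(t)-v(t)\|$. Take increasing orthogonal projections $\Pi_m$ of finite rank which tend pointwise to $I$, and put $Q_m=I-\Pi_m$. The measurable functions $\chi_m(s)=\limsup_n\|Q_mz_n(s)\|$ are bounded by $M$ and decrease to a function $\chi$.

Fix $s$, and choose increasing indices $n_m$ with $\|Q_mz_{n_m}(s)\|\ge\chi(s)-1/m$. Along a subsequence, $z_{n_m}(s)$ converges weakly to some $z$. We have
$$\chi(s)-1/m\le\|z_{n_m}(s)-z\|+\|Q_mz\|,$$
so (\ref{gap}) gives $\chi(s)\le\|B\|\alpha(s)$.

On the other hand, $\Pi_m(u_n(t)-v(t))\to0$ for fixed $m$. By Fatou's lemma,
$$\alpha(t)=\limsup_n\|Q_m(u_n(t)-v(t))\|\le\|Q_m(v(t)-u_0)\|+\int_0^t\chi_m(s)\,ds.$$
Letting $m\to\infty$, we get $\alpha(t)\le\|B\|\int_0^t\alpha$, and hence $\alpha=0$. Since the $u_n$ are equi-Lipschitz, $u_n\to v$ and $y_n\to y$ uniformly.

\medskip\noindent\textbf{Step 3.} A chain rule along the limit.
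The points $y_n(t)+z_n(t)$, for all $n$ and $t$, form a relatively compact set. Indeed, each $n$ contributes finitely many points. From a sequence with $n_l\to\infty$ and times $s_l$, we can extract a subsequence along which $s_l$ converges and $z_{n_l}(s_l)$ converges weakly. The latter convergence is strong by Step 2 and Lemma \ref{lemweak}.

Choose $\lambda_n(t)\in\Lambda$, depending only on $n$ and $\delta_n(t)$, such that
$$y_n(t)+z_n(t)=\Phi\big(\delta_n(t),\lambda_n(t)\big).$$
As $\Phi$ is proper, all the $\lambda_n(t)$ lie in one compact set $\Lambda_0$. If $\lambda_n(t)\to\lambda$ along a subsequence, then, by Lemma \ref{lemweak},
\begin{equation}\label{cluster}
z_n(t)\to\Phi(t,\lambda)-y(t)\in Z(t,y(t))
\end{equation}
along the same subsequence. It follows that
\begin{equation}\label{phi}
\phi(t):=\tfrac12d_{C(t)}(y(t))^2=\min_{\lambda\in\Lambda_0}\tfrac12\|\Phi(t,\lambda)-y(t)\|^2 .
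\end{equation}
The time derivatives of the functions under the minimum have a common integrable majorant, so $\phi$ is absolutely continuous.

The map $t\mapsto g(t,\cdot)$ is Bochner integrable with values in the separable Banach space $\mathcal C(\Lambda_0;H)$. At each of its Lebesgue points, $\partial_t\Phi(t,\lambda)=g(t,\lambda)$ for all $\lambda\in\Lambda_0$ simultaneously. Let $t\in\,]0,T[$ be such a point, at which $\phi$ and $y$ are also differentiable. If $\lambda$ attains the minimum in (\ref{phi}), the nonnegative function $\frac12\|\Phi(\cdot,\lambda)-y\|^2-\phi$ vanishes at $t$. Therefore
$$\dot\phi(t)=\langle\Phi(t,\lambda)-y(t),\,g(t,\lambda)-\dot y(t)\rangle\quad\text{for every minimizing }\lambda.$$
Put $g_n(t)=g(t,\lambda_n(t))$. By (\ref{cluster}), every subsequence of $\langle z_n(t),g_n(t)-\dot y(t)\rangle$ has a further subsequence which tends to $\dot\phi(t)$. The whole sequence thus tends to $\dot\phi(t)$, and dominated convergence gives
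\begin{equation}\label{chain}
\lim_n\int_0^T\langle z_n,g_n-B\dot v\rangle\,dt=\phi(T)-\phi(0).
\end{equation}

\medskip\noindent\textbf{Step 4.} A discrete energy inequality.
For $i<n$, the point $\Phi(t_{i+1}^n,\lambda_n(t_i^n))$ belongs to $C(t_{i+1}^n)$. Comparing it with a nearest point to $Bu_{i+1}^n$, we find
$$\|z_{i+1}^n\|\le\|z_i^n+r_i^n\|,\qquad r_i^n:=\int_{t_i^n}^{t_{i+1}^n}(g_n-Bz_n)\,dt.$$
We square and sum over $i$:
$$\tfrac12\|z_n(T)\|^2-\tfrac12\|z_n(0)\|^2\le\int_0^T\langle z_n,g_n-Bz_n\rangle\,dt+\tfrac12\sum_i\|r_i^n\|^2.$$
The functions $g_n-Bz_n$ have a common integrable majorant. Hence $\max_i\|r_i^n\|\to0$ while $\sum_i\|r_i^n\|$ stays bounded, and the last term tends to $0$. The left side tends to $\phi(T)-\phi(0)$. Together with (\ref{chain}), this yields $\limsup_n\int_0^T\langle z_n,B(z_n-\dot v)\rangle\,dt\le0$. Since $z_n\rightharpoonup\dot v$, we conclude that
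\begin{equation}\label{energy}
\limsup_n\int_0^T\langle z_n-\dot v,B(z_n-\dot v)\rangle\,dt\le0.
\end{equation}

\medskip\noindent\textbf{Step 5.} Construction of the solution.
By \SP3, the integrand in (\ref{energy}) is nonnegative. Along a subsequence it therefore tends to $0$ for a.e.\ $t$. Fix such a $t$. The sequence $(z_n(t))$ is relatively compact. By (\ref{cluster}) and \SP3, each of its cluster points $z$ satisfies
$$z\in Z(t,y(t)),\qquad Bz=B\dot v(t).$$
Lemma \ref{lemcl}(iii) provides a measurable map $z(\cdot)$ with these two properties a.e., and $\|z(t)\|=d_{C(t)}(y(t))\le M$. Put $u=u_0+\int_0^\cdot z$. Then $Bu=Bv=y$, so $\dot u(t)\in Z(t,Bu(t))$ a.e. Thus $u$ is a Lipschitz slow solution.

All cluster points of $(z_n(t))$ have the image $B\dot u(t)$ under $B$, so $Bz_n\to B\dot u$ a.e.\ and in $L^2$. If $B$ is injective, $\dot u(t)$ is the only cluster point, and $z_n\to\dot u$ a.e.\ and in $L^2$.
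\end{proof}

We now examine \SP3, \SP4 and \SP5 in turn, always with $f=0$ and $u_0=0$. Together with Theorem \ref{th2}, the next result shows that \SP3 describes exactly the admissible operators $B$.

\begin{proposition}\label{propB}
Assume \SP1, and suppose that \SP3 fails. Then there is a nonempty weakly closed set $C$, independent of $t$, for which {\rm(\ref{P})} has no slow solution.
\end{proposition}

\begin{proof}
If possible, choose a unit vector $e$ with $\langle Be,e\rangle<0$. Otherwise $B+B^*\ge0$, and we choose a unit vector $e$ with $\langle Be,e\rangle=0$ and $Be\ne0$; then $(B+B^*)e=0$. In both cases $Be\neq0$, and
\begin{equation}\label{quad}
\langle B(x\pm e),x\pm e\rangle\le\|B\|\,\|x\|^2\quad\text{for all small }x.
\end{equation}
Let $\pi$ be the orthogonal projection onto the span of $e$ and $Be$, and set
$$C=\big\{w\in H:\ \max\{\|\pi w+e\|,\|\pi w-e\|\}\ge2\big\}.$$
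Suppose that $u$ is a slow solution. Put $x=\pi Bu$ and $R=\max_\pm\|x\pm e\|^2-1$, so that $R\ge\|x\|^2$ and $R(0)=0$. As long as $\|x\|<1$, we have a.e.
$$\dot u=c\,(x+se),\qquad c=\frac{2-\|x+se\|}{\|x+se\|}\in\,]0,1],$$
where the sign $s=s(t)$ attains the maximum defining $R$. By (\ref{quad}), for a.e.\ small $t$,
$$\dot R=2\langle x+se,\dot x\rangle=2c\,\langle x+se,B(x+se)\rangle\le2\|B\|R.$$
Hence $x=0$ near $t=0$. But then $\dot u=\pm e$ and $\dot x=\pm Be\ne0$, a contradiction.
\end{proof}

\begin{example}\label{exweak}
Without \SP4 there may be no solution, slow or not. Let $H=L^2(1,2)$, $(Lw)(s)=sw(s)$, $A=I$, $B=0$, and let $C=\{w:\langle Lw,w\rangle\ge1\}$. This fixed closed set satisfies \SP5 with $\Lambda=C$. It does not contain $0$, and every proximal normal at $w$ is a multiple of $Lw$. The relation $-\dot u\in\NC_C(\dot u)$ would make $\dot u(t)$ an eigenvector of $L$, but $L$ has none.
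\end{example}

Finally, \SP5 cannot be replaced by the time regularity and the compatibility condition assumed in \cite{AH}.

\begin{proposition}\label{propH}
Let $H=\ell^2$, $A=B=I$ and $T=1$. There are nonempty weakly closed sets $C(t)$, with $C(0)=H$ and $d_H(C(t),C(s))\le|t-s|$, for which {\rm(\ref{P})} has no slow solution. These data satisfy \SP1--\SP4.
\end{proposition}

\begin{proof}
Fix $0<\sigma\le1/2$. In Steps 1--3 we construct nonempty closed sets $D(t)\subset\R^2$, for $0\le t\le2\sigma$, which are Lipschitz for $d_H$ and satisfy $D(0)=D(2\sigma)=\R^2$. They will have the following property: every slow solution $(p,q)$ for $D$, with $A=B=I$ and $q(0)=0$, satisfies
\begin{equation}\label{gate}
q(2\sigma)\ne0,\qquad\text{and}\qquad|q(2\sigma)|\le|p(0)|\ \text{ if }p(0)\neq0.
\end{equation}
This property is invariant under dilations of $\R^2$, so we can then make $D$ $1$-Lipschitz. For $t\in[0,\sigma]$ and $j\ge0$, put
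$$r(t)=\min\{t,\sigma-t\}\le\tfrac14,\qquad\kappa=\int_0^\sigma e^{t-\sigma}r(t)\,dt\in\,]0,1[,\qquad c_j=2^{-j}.$$

\medskip\noindent\textbf{Step 1.} A scalar problem.
Slow solutions for the sets $\{q\in\R:|q-\psi(t)|\ge r(t)\}$, starting at $0$, are described by
\begin{equation}\label{scalar}
\dot q\in\mathrm{Sgn}(q-\psi)\,\big(r-|q-\psi|\big)_+,\qquad q(0)=0,
\end{equation}
where $\mathrm{Sgn}(0)=\{-1,1\}$. If $\psi=0$, the set $\{q=0\}$ is null, because on it we have both $\dot q=0$ and $|\dot q|=r$ a.e. Hence $\frac{d}{dt}|q|\ge r-|q|$ a.e., and $|q(\sigma)|\ge\kappa$.

In contrast, for every $\varepsilon>0$ there is a $2$-Lipschitz $\psi$ with $|\psi|\le\varepsilon$ for which (\ref{scalar}) has a unique solution, and this solution satisfies $0<q(\sigma)\le\varepsilon$. To see this, let $0<\vartheta<1/2$ and
$$\eta(t)=\frac{\cos\nu t+\vartheta}{\nu},\qquad q_*(t)=\int_0^t\mathrm{sgn}(\eta)\,(r-|\eta|)_+\,ds,\qquad\psi=q_*-\eta.$$
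Then $q_*$ solves (\ref{scalar}). As $\nu\to\infty$, $q_*(t)$ tends uniformly to $\frac2\pi\arcsin(\vartheta)\int_0^tr$. The required bounds follow by taking first $\vartheta$ small and then $\nu$ large.

For uniqueness, suppose that a solution $q$ agrees with $q_*$ on $[0,t_0]$, where $t_0<\sigma$. The difference $q-q_*$ is $\frac12$-Lipschitz, while $|\dot\eta|>\frac12$ at the zeros of $\eta$. So $q-\psi=\eta+(q-q_*)$ has the sign of $\eta$ just after $t_0$. There $|\dot q-\dot q_*|\le|q-q_*|$, and the two solutions agree beyond $t_0$.

\medskip\noindent\textbf{Step 2.} The interval $[0,\sigma]$.
Set
$$D(t)=\big\{(p,q):\ \big||p|-c_j\big|\ge c_jr(t)\text{ for all }j\ge0\big\}.$$
These sets are closed and $1$-Lipschitz in time, and $D(0)=D(\sigma)=\R^2$. A slow solution keeps $q=0$. Since $D(t)$ contains the line $p=0$, we have $|\dot p|\le|p|$. Thus $|p(\sigma)|\le2|p(0)|$, and $p(\sigma)=0$ if and only if $p(0)=0$.

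The strips $||p|-c_j|<c_j/4$ are pairwise disjoint. As in the case $\psi=0$ above, the function $h=\min\{||p|-c_j|,c_j/4\}$ satisfies $\dot h\ge c_jr-h$ a.e. Therefore
\begin{equation}\label{away}
\big||p(\sigma)|-c_j\big|\ge\kappa c_j\quad\text{for all }j\ge0.
\end{equation}

\medskip\noindent\textbf{Step 3.} The interval $[\sigma,2\sigma]$.
Let $\psi_j$ be given by Step 1 with $\varepsilon=\varepsilon_j:=(\kappa c_j/2)^2$, and let $\psi_\infty=0$. Put $S_0=\{|p|\ge c_0\}$, $S_j=\{c_j\le|p|\le c_{j-1}\}$ for $j\ge1$, and $S_\infty=\{0\}$. Define
$$D(\sigma+t)=\bigcup_{0\le j\le\infty}\big\{(p,q):\ p\in S_j,\ |q-\psi_j(t)|\ge r(t)\big\}.$$
These sets are closed because $\psi_j\to0$. They are $3$-Lipschitz in time and equal $\R^2$ for $t=0$ and $t=\sigma$.

Let $p\in S_j$, and let $(p',q')$ be a nearest point to $(p,q)$, lying in the $i$-th piece. Comparison with the $j$-th piece gives
$$|p'-p|^2\le(r-|q-\psi_j|)_+^2-(r-|q-\psi_i|)_+^2\le\tfrac12|\psi_i-\psi_j|.$$
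If $p'\ne p$, then $i\neq j$. With $m=\min\{i,j\}$, the number $c_m$ then lies between $|p|$ and $|p'|$, and so
$$\big||p|-c_m\big|\le|p'-p|\le\kappa c_m/2.$$
This forces $|p|\ge c_m/2\ge|p'-p|$. Hence $|\dot p|\le|p|$, and $\dot p=0$ outside the bands $||p|-c_m|\le\kappa c_m/2$. If $p(\sigma)=0$, then $p$ stays at $0$. If $p(\sigma)\neq0$, then by (\ref{away}) a neighbourhood of $p(\sigma)$ meets none of the bands, and again $p$ is constant.

By (\ref{away}), $p(\sigma)$ lies in exactly one $S_j$. So $q(\sigma+\cdot)$ solves (\ref{scalar}) with $\psi=\psi_j$. If $p(0)=0$, then $j=\infty$ and $|q(2\sigma)|\ge\kappa$. Otherwise $j$ is finite and
$$0<q(2\sigma)\le\varepsilon_j\le c_j/4\le|p(\sigma)|/4\le|p(0)|.$$
This proves (\ref{gate}).

\medskip\noindent\textbf{Step 4.} Assembly in $\ell^2$.
Let $t_k=2^{-k}$. For $k\ge1$, let $D_k$ be the $1$-Lipschitz family just constructed with $2\sigma=2^{-k}$. Set $C(0)=H$ and
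$$C(t)=\{x\in\ell^2:\ (x_{k+1},x_k)\in D_k(t-t_k)\}\quad\text{for }t_k\le t\le t_{k-1}.$$
These sets are weakly closed. Since $C(t_k)=H$ for all $k$, they are $1$-Lipschitz on $[0,1]$, and so \SP4 holds.

Suppose that $x(\cdot)$ is a slow solution with $x(0)=0$. On $[t_k,t_{k-1}]$ only the coordinates $x_k$ and $x_{k+1}$ move. Hence $x_k=0$ on $[0,t_k]$. Put $b_k=x_k(t_{k-1})$, and apply (\ref{gate}) on $[t_k,t_{k-1}]$, where the initial value of $p$ is $b_{k+1}$. The first assertion gives $b_k\neq0$ for every $k$. The second then gives $|b_k|\le|b_{k+1}|$ for every $k$. This is impossible, since $|b_k|\le\|x(t_{k-1})\|\to0$.
\end{proof}

\begin{remark}
Theorem \ref{th2} cannot assert uniqueness. For $H=\R$, $A=B=1$, $C=\{-1,1\}$, $f=0$ and $u_0=0$, both functions $\pm(1-e^{-t})$ are slow solutions. We do not know whether Theorem \ref{th1}(i) holds with $X=W^{1,1}$ under \SP1--\SP5. Proposition \ref{propH} concerns slow solutions in infinite dimension. It leaves open the corresponding questions in finite dimension and for solutions that are not slow.
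\end{remark}

\section{Application to a quasistatic contact problem with switching friction}
We consider a viscoelastic body whose friction law can be switched between $m$ settings. We make the following assumptions.

\medskip\noindent
\VI1 $a,b:H\times H\to\R$ are continuous symmetric bilinear forms, $a$ is coercive, and $b(v,v)\ge0$ for all $v\in H$.

\medskip\noindent
\VI2 $J_1,\dots,J_m:H\to\R\cup\{+\infty\}$ are convex, lower semicontinuous and positively homogeneous of degree $1$, with $J_j(0)=0$.

\medskip\noindent
The forms $a$ and $b$ describe viscosity and elasticity. In the state $x$, the setting $j$ produces the velocity $z_j(t,x)$, which is the unique solution $z$ of
\begin{equation}\label{VIj}
a(z,v-z)+b(x,v-z)+J_j(v)-J_j(z)\ge\langle f(t),v-z\rangle\quad\forall v\in H.
\end{equation}
At each instant we select a setting that makes the body slowest in the viscous norm. The problem is to find $u\in W^{1,1}$ with $u(0)=u_0$, and a measurable $j:[0,T]\to\{1,\dots,m\}$, such that for a.e.\ $t$
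\begin{equation}\label{switch}
\dot u(t)=z_{j(t)}(t,u(t)),\qquad j(t)\in\argmin_{1\le k\le m}\ a\big(z_k(t,u(t)),z_k(t,u(t))\big).
\end{equation}
For $m=1$ this is the evolution variational inequality of \cite{AH}. For $m\ge2$ the feedback is in general discontinuous, and we ask for a solution that uses one setting at a time, without averaging.

\begin{proposition}\label{propVI}
Assume \VI1 and \VI2, and let $f\in L^1$. Let $A$ and $B$ be the operators associated with $a$ and $b$. A function $u$ solves {\rm(\ref{switch})}, for some $j(\cdot)$, if and only if it is a slow solution of {\rm(\ref{P})} with
$$C(t)=C:=-\bigcup_{j=1}^m\partial J_j(0).$$
\end{proposition}

\begin{proof}
The set $K_j=\partial J_j(0)$ is nonempty, closed and convex, and $J_j$ is its support function. As in \cite[Section 4]{AH}, (\ref{VIj}) reads $f(t)-Az-Bx\in\partial J_j(z)$, which by convex duality means
$$-z\in\NC_{f(t)-K_j}(Az+Bx).$$
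By Section 2, $z_j(t,x)$ is thus the unique minimizer of $a(z,z)$ subject to $Az+Bx\in f(t)-K_j$. Minimizing over $j$ as well gives (\ref{slow}). For a slow solution, the least index $j$ with $\dot u(t)=z_j(t,u(t))$ depends measurably on $t$.
\end{proof}

\begin{corollary}\label{cor}
Assume \VI1 and \VI2, and let $u_0\in H$. For every $f\in W^{1,1}$, problem {\rm(\ref{switch})} has a solution with $u$ Lipschitz. For every $f$ in a dense $G_\delta$ subset of $\mathcal C([0,T];H)$, it has a solution, and the displacement $u$ is unique and Lipschitz.
\end{corollary}

\begin{proof}
Assumption \VI1 implies \SP1 and \SP3. Closed convex sets are weakly closed, so $C$ has the form (\ref{union}). Apply Proposition \ref{propVI} together with Theorems \ref{th2} and \ref{th1}.
\end{proof}

\begin{example}
\textbf{Antiplane shear with a movable brake.} We use the model of \cite{SM}, also considered in \cite{AH}. Let $\Omega\subset\R^2$ be a bounded connected domain with smooth boundary. The boundary is divided into relatively open parts: a clamped part $\Gamma_1$ of positive length, a loaded part $\Gamma_2$ and a contact part $\Gamma_3$. Put $H=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_1\}$ and
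\begin{gather*}
a(u,v)=\int_\Omega\eta\,\nabla u\cdot\nabla v\,dx,\qquad b(u,v)=\int_\Omega\kappa\,\nabla u\cdot\nabla v\,dx,\\
J_j(v)=\int_{\Gamma_3}g_j|v|\,d\Gamma,\qquad\langle f(t),v\rangle=\int_\Omega f_0(t)v\,dx+\int_{\Gamma_2}f_2(t)v\,d\Gamma.
\end{gather*}
Here $\eta,\kappa\in L^\infty(\Omega)$ satisfy $\eta\ge\eta^*>0$ and $\kappa\ge0$. The function $g_j\ge0$ in $L^2(\Gamma_3)$ is the Tresca friction bound when the brake is in position $j$. The Poincar\'e and trace inequalities give \VI1 and \VI2. If $f_0\in W^{1,1}(0,T;L^2(\Omega))$ and $f_2\in W^{1,1}(0,T;L^2(\Gamma_2))$, Corollary \ref{cor} yields a solution for every initial displacement.

This problem lies outside the prox-regular theory. Let $m=2$, with $g_1$ and $g_2$ nonzero and $g_1g_2=0$. The set $K_j$ consists of the functionals $v\mapsto\int_{\Gamma_3}\lambda v\,d\Gamma$ with $|\lambda|\le g_j$. So $K_1$ and $K_2$ are symmetric and meet only at $0$. Take arbitrarily small nonzero $\xi_j\in K_j$; they are linearly independent. The segment $[\xi_1,\xi_2]$ contains a point $y\ne0$ equidistant from $K_1$ and $K_2$. Its projections on these two sets could coincide only at $0$. This would make $y$ orthogonal to $\xi_1$ and $\xi_2$, which is impossible. Hence $\PP_C$ is multivalued arbitrarily near $0\in C$, and $C$ is not prox-regular.
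\end{example}

\end{document}
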